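\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\Real}{\mathbb{R}}

\begin{document}

\title{\bf Convergence of invariant template matching: a short proof by superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyukin, Tyukina and van Leeuwen proposed a system that matches a
template to a perturbed image by combining adaptation of a linear
parameter with a search for a nonlinear one. Their invariance
theorem concerns templates whose temporal code is bounded, separated
from zero and Lipschitz in the nonlinear parameter. It states that,
under bounded disturbances and for suitable gains and dead zone, the
search converges and the error approaches the dead zone. We give a
short, self-contained proof under the same hypotheses. It uses one
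elementary lemma on a planar linear system, applied twice, and needs
neither a small-gain theorem nor the construction of an invariant
region. The proof covers all parameter values of the original
theorem. It also shows that the original lower bound on the dead
zone suffices by itself, without the separate upper bound on the
search gain.
\end{abstract}

\section{Notational preliminaries}

For $v\in\Real$ and $\varepsilon>0$ we write
$\|v\|_\varepsilon=\max\{|v|-\varepsilon,0\}$. Solutions of
differential equations are locally absolutely continuous functions
on $[t_0,\infty)$, $t_0\geq0$. Relations involving derivatives or
disturbances hold almost everywhere. The letter $e$ always denotes
the matching error, and the exponential function is written $\exp$.

\section{Introduction}

A template can be recognized in an image only if distortions such as
a change of brightness, rotation or blur are compensated. In the
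system of Tyukin, Tyukina and van Leeuwen \cite{TTL}, both image and
template are encoded as functions of time. Brightness, which enters
the code linearly, is tracked by an adaptive law. The remaining
parameter enters nonlinearly. Its estimate sweeps back and forth
through the admissible interval, at a speed set by the part of the
error that exceeds a dead zone. The main result of \cite{TTL},
Theorem 1 there, says that this sweep comes to rest.\footnote{A
journal version is \cite{TTLj}. Our numbering and comparisons refer
to the arXiv text \cite{TTL}. The second theorem of \cite{TTL}, on
synchronization of coincidence detectors, is an independent
statement and is not treated here.}

The difficulty is that the error lags behind the estimate, so the
search may run past the correct value. The proof in \cite{TTL} first
establishes boundedness. It then estimates the lag and converts the
error equations into an input-to-state inequality. Finally, it
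invokes the non-uniform small-gain theorem of Tyukin, Steur,
Nijmeijer and van Leeuwen \cite{TSNL}. Related searches are analyzed
with the same concepts in \cite{TPL,Obs}. Later, Gorban and
coauthors \cite{GTSN,GTN} obtained Lyapunov-like criteria for such
interconnections, based on invariant regions whose boundary contains
the target. These criteria could replace the last step in \cite{TTL}.
One would still have to derive a dissipation inequality for the
error, construct the region, and check a restriction on the gain.

We avoid analyzing the feedback loop in this way. Along any solution
the errors satisfy a linear system, so they split into a forced and
a free response. While the estimate is near the true value, the
forced response lies inside the dead zone. The search is then driven
by the free response alone, whose integral is too small to carry the
estimate through the neighborhood of the true value.

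The idea that a monotone search stops because it cannot get through
a set of good parameters is classical. It goes back to the universal
adaptive stabilizers of M{\aa}rtensson \cite{Mar}; see also Ilchmann
\cite{Ilch}. There the search is progressively slowed down, whereas
here the gains are fixed and a disturbance persists. The error
equations and the phase variable that we use are those of
\cite{TTL}. Our contribution is the splitting of the error at the
dead zone, together with two linear estimates that are sharp enough
to cover the whole parameter range of \cite{TTL}.

Section \ref{sec:problem} describes the system and the problem.
Section \ref{sec:main} states the theorem, Section
\ref{sec:discussion} discusses it, and Section \ref{sec:conclusion}
concludes. The complete proof is in the Appendix.

\section{Preliminaries and problem formulation}\label{sec:problem}

We fix one template and denote its temporal code by $f(t,\theta_2)$.
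The filtered image $\phi_0$ and the filtered template $\phi_i$ obey
\begin{equation}\label{eq:filters}
\begin{split}
\dot\phi_0&=-\frac1\tau\phi_0+k\theta_1f(t,\theta_2)+\eta(t),\\
\dot\phi_i&=-\frac1\tau\phi_i+k\hat\theta_1f(t,\hat\theta_2),
\qquad k,\tau>0.
\end{split}
\end{equation}
The constants $\theta_1\in[\theta_{1,\min},\theta_{1,\max}]$ and
$\theta_2\in[\theta_{2,\min},\theta_{2,\max}]$ are unknown, and
$\eta$ is a disturbance. With $e=\phi_0-\phi_i$, the estimates
proposed in \cite{TTL} are
\begin{equation}\label{eq:estimates}
\hat\theta_1=\gamma_1e+\lambda_1,\qquad
\hat\theta_2=\theta_{2,\min}+(\lambda_2+1)
\frac{\theta_{2,\max}-\theta_{2,\min}}{2},
\end{equation}
where
\begin{equation}\label{eq:adaptation}
\begin{gathered}
\dot\lambda_1=\frac{\gamma_1}{\tau}e,\qquad
\dot\lambda_2=\gamma_2\lambda_3\|e\|_\varepsilon,\qquad
\dot\lambda_3=-\gamma_2\lambda_2\|e\|_\varepsilon,\\
\lambda_2^2(t_0)+\lambda_3^2(t_0)=1.
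\end{gathered}
\end{equation}

Our hypotheses are those of \cite{TTL}. The functions $\eta$ and
$f(\cdot,\theta)$ are measurable, and for $t\geq0$ and
$\theta,\theta'\in[\theta_{2,\min},\theta_{2,\max}]$
\begin{equation}\label{eq:hyp}
\begin{gathered}
|\eta(t)|\leq\Delta,\qquad 0<D_3\leq f(t,\theta)\leq D_4,\\
|f(t,\theta)-f(t,\theta')|\leq DD_2|\theta-\theta'|.
\end{gathered}
\end{equation}
Here $D$ and $D_2$ are the Lipschitz constants of the distortion and
of the sampling functional. As in the estimates of \cite{TTL}, we
take $\theta_{1,\max}$ to be a bound for $|\theta_1|$. This is
automatic for a nonnegative brightness; in general one reads
$\max|\theta_1|$ for $\theta_{1,\max}$ in the constants below.

\begin{problem}[Invariance, \cite{TTL}]\label{problem}
Choose $\gamma_1,\gamma_2,\varepsilon>0$ so that, for all admissible
$\theta_1$, $\theta_2$ and $\eta$,

1) the solutions of (\ref{eq:filters})--(\ref{eq:adaptation}) are
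bounded;

2) $\limsup_{t\to\infty}|\phi_0(t)-\phi_i(t)|\leq\varepsilon$;

3) the estimates $\hat\theta_1$, $\hat\theta_2$ approach bounded
neighborhoods of some admissible parameter values.
\end{problem}

\section{Main Results}\label{sec:main}

We use the constants
\[
R=\frac{D_4}{D_3},\qquad
L=k\theta_{1,\max}DD_2\frac{\theta_{2,\max}-\theta_{2,\min}}{2},\qquad
M=\Delta+2L,
\]
and the following three quantities, which depend on the gains:
\[
a=\gamma_1kD_3,\qquad N=\frac{1+R}{a+1/\tau},\qquad
\rho=\gamma_2\tau M\Big(N+\frac1a\Big).
\]
In this notation, Table 3 of \cite{TTL} allows any $\gamma_1>0$ and
requires
\begin{equation}\label{eq:old}
\varepsilon>\varepsilon_0:=\tau(1+R)
\Big(\Delta+\frac{\gamma_2\tau RLM}{a}\Big),\qquad
16\gamma_2\tau^2(1+R)L<1.
\end{equation}

\begin{thm}\label{thm}
Let system (\ref{eq:filters})--(\ref{eq:adaptation}) satisfy
(\ref{eq:hyp}). Let $\gamma_1,\gamma_2>0$ be arbitrary, and let
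\begin{equation}\label{eq:new}
\varepsilon>\varepsilon_*:=N\Big(\Delta+\frac{L\rho}{2}\Big).
\end{equation}
Then, for all admissible $\theta_1,\theta_2$, every solution is
defined and bounded on $[t_0,\infty)$, and
\begin{gather*}
\limsup_{t\to\infty}|\phi_0(t)-\phi_i(t)|\leq\varepsilon,\qquad
\limsup_{t\to\infty}|\hat\theta_1(t)-\theta_1|\leq\frac{M}{kD_3},\\
\lim_{t\to\infty}\hat\theta_2(t)=\theta_2'\quad\text{for some }
\theta_2'\in[\theta_{2,\min},\theta_{2,\max}].
\end{gather*}
Moreover, $\varepsilon_*\leq\varepsilon_0$. Hence Problem
\ref{problem} is solved by all parameters that satisfy the first
inequality in (\ref{eq:old}). In particular, any
$\varepsilon>\tau\Delta(1+D_4/D_3)$ is admissible once
$\gamma_2/\gamma_1$ is small enough.
\end{thm}

This contains Theorem 1 of \cite{TTL}, including its table of
parameters. The proof is given in the Appendix.

Condition (\ref{eq:new}) has a direct meaning. The pair
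$(\lambda_2,\lambda_3)$ moves in one direction around the unit
circle. On the arc of length $2r$ centered at a point representing
$\theta_2$, the input to the error system is at most $\Delta+Lr$.
The number $N$ bounds the gain from this input to $e$, so the forced
response is at most $N(\Delta+Lr)$. The number $\rho$ bounds,
asymptotically, the angle through which the free response can move
the search. Thus (\ref{eq:new}) says that the dead zone absorbs the
forced response on an arc longer than $\rho$.

\section{Discussion}\label{sec:discussion}

\subsection{Time scales}

The second inequality in (\ref{eq:old}) is the small-gain condition
of \cite{TTL}. It requires the search to be slow relative to the
filters (\ref{eq:filters}). Theorem \ref{thm} shows that it can be
dropped. The gains still matter through the dead zone, but the
threshold $\varepsilon_0$ depends on them only through the ratio
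$\gamma_2/\gamma_1$.

\subsection{Large adaptation gain}

Step 2 of the proof gives
$\limsup_{t\to\infty}|e(t)|\leq NM\leq(1+R)M/a$, whatever the search
does. Therefore, if
\[
\gamma_1>\frac{(1+R)M}{kD_3\,\varepsilon},
\]
the error enters the dead zone for good and the search stops in
finite time. The mere existence of suitable gains thus follows from
that step alone. Step 3 is needed to cover the full range
(\ref{eq:old}).

This observation also marks a limit of the result. Any bounded input
to the image filter has the form in (\ref{eq:filters}) for some
finite $\Delta$. So, for a fixed $\varepsilon$ and a sufficiently
large $\gamma_1$, even a wrong template passes the matching test.
Like the original theorem, Theorem \ref{thm} does not assert that
wrong templates are rejected or that $\theta_2'$ is close to
$\theta_2$.

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of \cite{TTL}, the invariance theorem follows
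from a bound on the peak of a forced response and a bound on the
integral of a free response. Applied on the whole time axis, the
linear estimates give boundedness. Applied to one passage near the
true parameter, they show that the search stops. The argument covers
the original parameter range and makes one of its two restrictions
unnecessary.

\section*{Appendix. Proof of the theorem}

{\it Proof of Theorem \ref{thm}.} We derive linear error equations,
use them to prove boundedness and then convergence, and finally
compare the two thresholds.

\medskip
{\it 1. Error equations.} By (\ref{eq:adaptation}) we can write
\[
(\lambda_2,\lambda_3)=(\sin\sigma,\cos\sigma),\qquad
\dot\sigma=\gamma_2\|e\|_\varepsilon\geq0.
\]
In particular, $\hat\theta_2\in[\theta_{2,\min},\theta_{2,\max}]$. In
the variables $(\phi_0,\phi_i,\lambda_1,\sigma)$ the right-hand side
is locally Lipschitz and of at most linear growth, so solutions
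exist on $[t_0,\infty)$. Fix a solution and put
\[
x=\frac{\hat\theta_1-\theta_1}{\gamma_1},\qquad
\beta=\gamma_1kf(t,\hat\theta_2),\qquad
w=k\theta_1\big[f(t,\theta_2)-f(t,\hat\theta_2)\big]+\eta.
\]
Subtracting the equations in (\ref{eq:filters}) gives
$\dot e+e/\tau=w-\beta x$. Differentiating $\hat\theta_1$ gives
$\dot x=\dot e+e/\tau$. Hence
\begin{equation}\label{eq:linear}
\dot x=-\beta x+w,\qquad \dot e=-\frac{e}{\tau}+\dot x,\qquad
a\leq\beta\leq Ra.
\end{equation}
Let $\sigma^*$ be any phase at which $\hat\theta_2=\theta_2$. Such
phases exist and recur with period $2\pi$. By (\ref{eq:hyp}),
$|w|\leq\Delta+L|\sin\sigma-\sin\sigma^*|$, and so
\begin{equation}\label{eq:w}
|w|\leq M,\qquad |w|\leq\Delta+L|\sigma-\sigma^*|.
\end{equation}

We now regard $\beta$ and $w$ as given functions of time, so that
(\ref{eq:linear}) is a linear system. For any $s\geq t_0$ we split
the solution on $[s,\infty)$ as
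\[
(x,e)=(x_w,e_w)+(x_\circ,e_\circ).
\]
The forced response $(x_w,e_w)$ has input $w$ and vanishes at $s$.
The free response $(x_\circ,e_\circ)$ has zero input and equals
$(x(s),e(s))$ at $s$.

\begin{lem}\label{lem}
(i) If $|w|\leq c$ on $[s,T]$, then $|x_w|\leq c/a$ and
$|e_w|\leq Nc$ on $[s,T]$.

(ii) The free response tends to zero, and
$\int_s^\infty|e_\circ|\,dt\leq\tau\big(|e(s)|+|x(s)|\big)$.
\end{lem}

{\it Proof.} (i) Put $z=x_w-e_w$. By (\ref{eq:linear}),
\[
\dot x_w=-\beta x_w+w,\qquad
\dot z=-\frac{z}{\tau}+\frac{x_w}{\tau},\qquad
\dot e_w=-\Big(\beta+\frac1\tau\Big)e_w+(w-\beta z).
\]
By variation of constants, a solution of $\dot v=-b(t)v+g(t)$ with
$v(s)=0$ and $b\geq b_0>0$ satisfies $|v|\leq\sup|g|/b_0$. Applied
to the three equations in turn, this gives $|x_w|\leq c/a$, then
$|z|\leq c/a$, and then $|e_w|\leq(c+Rc)/(a+1/\tau)=Nc$.

(ii) Since $\dot x_\circ=-\beta x_\circ$, the function $x_\circ$ tends
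to zero monotonically. Hence $\dot x_\circ\to0$ and
$\int_s^\infty|\dot x_\circ|\,dt=|x(s)|$. Both claims about $e_\circ$
now follow from
\[
e_\circ(t)=\exp\Big(\frac{s-t}{\tau}\Big)e(s)
+\int_s^t\exp\Big(\frac{u-t}{\tau}\Big)\dot x_\circ(u)\,du,
\]
because the kernel $\exp(-t/\tau)$ has integral $\tau$ over
$[0,\infty)$. \hfill$\Box$

\medskip
{\it 2. Boundedness.} Apply Lemma \ref{lem} with $s=t_0$ and $c=M$.
It shows that $x$ and $e$ are bounded, with
\begin{equation}\label{eq:ultimate}
\limsup_{t\to\infty}|x(t)|\leq\frac Ma,\qquad
\limsup_{t\to\infty}|e(t)|\leq NM.
\end{equation}
The first inequality is the stated bound on $\hat\theta_1-\theta_1$.
The variable $\phi_0$ is the state of a stable filter with bounded
input, so it is bounded. Therefore $\phi_i=\phi_0-e$ and
$\lambda_1=\theta_1+\gamma_1(x-e)$ are bounded too.

\medskip
{\it 3. Convergence.} By (\ref{eq:new}) there is $r>\rho/2$ with
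$N(\Delta+Lr)\leq\varepsilon$. Suppose that $\sigma\to\infty$. Then
$\sigma$ crosses $[\sigma^*-r,\sigma^*+r]$ for every sufficiently
large choice of $\sigma^*$. Let $[s,T]$ be the time interval of such
a crossing, and split the solution at $s$. On $[s,T]$ we have
$|w|\leq\Delta+Lr$ by (\ref{eq:w}). Lemma \ref{lem}(i) gives
$|e_w|\leq\varepsilon$ there, and hence
$\|e\|_\varepsilon\leq|e_\circ|$. By Lemma \ref{lem}(ii),
\[
2r=\gamma_2\int_s^T\|e\|_\varepsilon\,dt
\leq\gamma_2\tau\big(|e(s)|+|x(s)|\big).
\]
As $\sigma^*\to\infty$ we have $s\to\infty$, so (\ref{eq:ultimate})
yields $2r\leq\rho$. This contradicts the choice of $r$.

Thus the nondecreasing function $\sigma$ has a finite limit.
Consequently $\hat\theta_2$ converges and $\|e\|_\varepsilon$ is
integrable. We finish with Barbalat's argument. By
(\ref{eq:linear}), $|\dot e|\leq K$ for some $K>0$. Hence
$\|e\|_\varepsilon$ is $K$-Lipschitz, and
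\[
\frac{\|e(t)\|_\varepsilon^2}{2K}
\leq\int_t^\infty\|e(u)\|_\varepsilon\,du\longrightarrow0.
\]
This proves $\limsup_{t\to\infty}|e(t)|\leq\varepsilon$.

\medskip
{\it 4. Parameter values.} We have $N\leq\tau(1+R)$. Using also
$(a+1/\tau)^2\geq4a/\tau$ and $R\geq1$, we get
\[
N\Big(N+\frac1a\Big)\leq\frac{\tau(1+R)}{a}\Big(\frac{1+R}{4}+1\Big)
\leq\frac{2\tau(1+R)R}{a}.
\]
Therefore
\[
\varepsilon_*=N\Delta+\frac{\gamma_2\tau LM}{2}\,N\Big(N+\frac1a\Big)
\leq\tau(1+R)\Big(\Delta+\frac{\gamma_2\tau RLM}{a}\Big)=\varepsilon_0.
\]
Since $a=\gamma_1kD_3$, the threshold $\varepsilon_0$ tends to
$\tau\Delta(1+R)$ as $\gamma_2/\gamma_1\to0$. This completes the
proof. \hfill$\Box$

\end{document}
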